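\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\zone}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\mno}{\mu_{\mathrm{no}}}
\newcommand{\myes}{\mu_{\mathrm{yes}}}
\newcommand{\sking}{\textnormal{\textsf{STRONG-KING}}}
\newcommand{\eking}{\textnormal{\textsf{EXIST-KING}}}

\title{Sharp Query Bounds for Kings and Strong Kings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

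\begin{abstract}
A king of a digraph is a vertex at distance at most $2$ to every other vertex. A strong king of a tournament is a vertex that loses to no vertex of larger out-degree. Ismaili Alaoui and Mande [FSTTCS'25] proved that deciding whether an $n$-vertex digraph has a king, and finding a strong king in an $n$-vertex tournament, each require reading some constant fraction of the input. We determine how much of the input can be left unread in the worst case. For all large $n$, we prove the following.
\begin{itemize}
\item For every fixed error probability below $1/2$, the randomized query complexity of deciding whether a digraph has a king is $(1-o(1))n^2$. An algorithm that skips a fixed fraction $\gamma$ of the adjacency matrix has advantage at most $n^{-\Omega(\gamma)}$ over a coin toss.
\item For error probability $n^{-1/20}\le\eps\le 1/3$, the randomized query complexity of finding a strong king is $\bigl(1-\Theta(\eps^{2/3})\bigr)\binom n2$.
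\item The deterministic query complexity of finding a strong king is $\binom n2-\Theta(n)$.
\end{itemize}
Both randomized lower bounds use distributions in which the role of a typical vertex stays hidden until nearly all of its relevant edges have been queried.
\end{abstract}

\tableofcontents

\section{Introduction}\label{s:intro}

A tournament records the outcome of a round-robin competition: each pair of vertices is joined by one edge, directed from the winner to the loser. Landau~\cite{Lan53} observed that a vertex with the most wins reaches every other vertex in at most two steps. A vertex with this reachability property, in any digraph, is called a \emph{king}. Since a king may have very few wins, Ho and Chang~\cite{HC03} proposed a more demanding notion. A king $v$ of a tournament is \emph{strong} if it has more length-$2$ paths to each of its in-neighbors $u$ than $u$ has to $v$.

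We consider these notions in the query model, where an algorithm pays one unit for each adjacency that it looks up, and its cost is the worst-case number of lookups. A king of a tournament can be found with $O(n^{3/2})$ deterministic queries~\cite{SSW03} or $\widetilde O(n)$ randomized queries~\cite{MPS23}. Ismaili Alaoui and Mande~\cite{IM25} showed that two neighboring tasks have randomized query complexity $\Theta(n^2)$: deciding whether a general digraph has a king, and finding a strong king in a tournament. The second result answered a question of Biswas et al.~\cite{BJRS22}. Later work treats quantum queries. Arora and Kumar~\cite{AK26} proved a $\Theta(n^{3/2})$ bound for strong kings, following the same bound for maximum out-degree by Gilani et al.~\cite{GMPR26}. Gilani, Le Gall and Zhou~\cite{GLZ26} proved a $\widetilde\Theta(n^{3/2})$ bound for deciding whether a graph has radius at most $2$, which is the undirected form of king existence.

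To our knowledge, the classical bounds of~\cite{IM25} have not been improved. They leave open whether one can do substantially better than reading everything. For instance, the hard distribution for king existence in~\cite{IM25} varies only about a quarter of the adjacency matrix. Our first result is that no constant fraction of the matrix can be skipped, even by an algorithm that is barely better than a coin toss.

\begin{theorem}\label{thm:main1}
For every fixed $\eps<1/2$, the $\eps$-error randomized query complexity of deciding whether an $n$-vertex digraph has a king is $\bigl(1-O(\frac{\log\log n}{\log n})\bigr)n^2$.
\end{theorem}

For strong kings, the proof in~\cite{IM25} shows that about one sixth of the edges must be queried at error $1/3$. It reverses one edge of a fixed regular tournament. Only $(n^2-1)/4$ reversals spoil a given answer there, so the argument cannot go much beyond half of the edges even for deterministic algorithms. Deterministic lower bounds of $\binom n2-O(n)$ are known for finding a vertex of maximum out-degree~\cite{GMR18,GJR20}. They do not carry over, because finding a strong king is an easier task. Our second result determines, up to constant factors, the number of edges that a search for a strong king can skip.

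\begin{theorem}\label{thm:main2}
Let $n$ be sufficiently large, and consider the task of finding a strong king in an $n$-vertex tournament.
\begin{enumerate}
\item For $n^{-1/20}\le\eps\le1/3$, its $\eps$-error randomized query complexity lies between $(1-\eps^{2/3})\binom n2$ and $(1-\eps^{2/3}/40)\binom n2$.
\item Its deterministic query complexity lies between $\binom n2-52n$ and $\binom n2-(n-5)/4$.
\end{enumerate}
\end{theorem}

The exponent $2/3$ arises as follows. Skipping the edges within an $r$ fraction of the vertices saves an $r^2$ fraction of the queries. We give an algorithm that is misled only if the \emph{three} best vertices all fall in a random set of density $O(r)$, and we show that three hidden vertices suffice to mislead every algorithm.

Some ingredients come from earlier work. Our digraphs follow the layered pattern of~\cite{AVW16,GLZ26}, and as in the reduction from surjectivity in~\cite{GLZ26}, a column of the adjacency matrix may eliminate one candidate king. To reach the constant $1$ we merge two of the layers and make almost all columns into decoys that are expensive to recognize. Hiding a small degree surplus in a long row, and using auxiliary vertices to adjust degrees, are ideas found in~\cite{GMPR26,AK26}. Here they have to be carried out with almost all edges random and shared between two candidates. We also use a simple form of Drucker's gambling argument~\cite{Dru12}.

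\subsection{Organization of the Paper}
Section~\ref{s:prelim} fixes notation and collects three probabilistic facts. Section~\ref{s:constructions} builds the hard instances. Section~\ref{s:lower} proves Theorem~\ref{thm:main1} (in the stronger form of Theorem~\ref{thm:exist}) and the lower bounds in Theorem~\ref{thm:main2} (Theorems~\ref{thm:det-lower} and~\ref{thm:rand-lower}). Section~\ref{s:upper} gives the matching algorithms (Theorems~\ref{thm:det-upper} and~\ref{thm:rand-upper}), and Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{Basic Concepts and Notation}

We write $[n]=\{1,\dots,n\}$. Throughout, $n$ exceeds a suitable absolute constant, and the constants in asymptotic notation are absolute. If $u\to v$ is an edge, we say that $u$ \emph{dominates} $v$. The out- and in-neighborhoods of $v$ are $\Gamma^+(v)$ and $\Gamma^-(v)$, and $d^+(v)=|\Gamma^+(v)|$. Let $\delta(u,v)$ count the length-$2$ paths from $u$ to $v$. Thus $v$ is a strong king if $\delta(v,u)>\delta(u,v)$ for all $u\in\Gamma^-(v)$, a condition that already forces $v$ to be a king. We use the following reformulation, which is implicit in~\cite{HC03} and explicit in~\cite[Lemma~2.4]{AK26}.

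\begin{lemma}\label{lem:degree}
A vertex $v$ of a tournament is a strong king if and only if $d^+(u)\le d^+(v)$ for all $u\in\Gamma^-(v)$.
\end{lemma}
\begin{proof}
Suppose $u\to v$, and let $c$ be the number of their common out-neighbors. Then $d^+(v)=\delta(v,u)+c$ and $d^+(u)=\delta(u,v)+c+1$. So $\delta(v,u)>\delta(u,v)$ exactly when $d^+(v)\ge d^+(u)$.
\end{proof}

\subsection{Computational Tasks and Query Complexity}

We use the model of~\cite{IM25}. In $\eking_n$, the input is the $n\times n$ adjacency matrix of a digraph, and the task is to decide whether there is a king. In $\sking_n$, the input is a tournament given by $\binom n2$ bits, and the task is to output a strong king. For a task $f$, let $\sD(f)$ be the least depth of a decision tree that solves it. Let $\sR_\eps(f)$ be the least $d$ such that some distribution over trees of depth at most $d$ errs with probability at most $\eps$ on every input. By averaging, for every input distribution there is then a single tree of depth at most $\sR_\eps(f)$ with error at most $\eps$ on that distribution.

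\subsection{Probabilistic Tools}

The \emph{distance} between two distributions means total variation distance. A \emph{state} of a string is a partial assignment to it, recording the entries read so far. The first lemma is a simple case of the gambling argument in~\cite{Dru12}.

\begin{lemma}\label{lem:gamble}
Let $x_1,\dots,x_m$ be independent random strings, each with a designated set of bad states. Suppose that for each $u$, every decision tree on $x_u$ alone visits a bad state with probability at most $\kappa$. Run any decision tree on all the strings together, and let $Y$ be the number of strings that are ever in a bad state. Then $\E[2^Y]\le(1+\kappa)^m$.
\end{lemma}
\begin{proof}
Let $V_u=1$ if $x_u$ has already been in a bad state. Otherwise, let $V_u$ be the largest conditional probability with which a tree on $x_u$ can reach a bad state from the current one. The strings remain independent given the answers so far. A query to $x_u$ does not increase $V_u$ in expectation, and it does not change the other values. So $\prod_u(1+V_u)$ is a supermartingale. It starts at no more than $(1+\kappa)^m$ and ends at no less than $2^Y$.
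\end{proof}

\begin{lemma}\label{lem:smooth}
If $Y$ is a sum of independent Bernoulli variables and has variance $\sigma^2>0$, then $|\Pr[Y=a]-\Pr[Y=a+1]|\le1/\sigma^2$ for every integer $a$.
\end{lemma}
\begin{proof}
Let $p_j$ be the means of the summands. For $|x|\le\pi$,
\[
|\E e^{ixY}|^2=\prod_j\bigl(1-4p_j(1-p_j)\sin^2(x/2)\bigr)\le e^{-4\sigma^2x^2/\pi^2}.
\]
By Fourier inversion, the difference is at most $\frac1{2\pi}\int_{\mathbb R}|x|e^{-2\sigma^2x^2/\pi^2}dx=\pi/(4\sigma^2)$.
\end{proof}

\begin{lemma}\label{lem:conditional}
Let $P$ and $Q$ be distributions on pairs $(x,y)$ at distance $d$. For $x$ drawn from $P$, the expected distance between $P(\cdot\mid x)$ and $Q(\cdot\mid x)$ is at most $2d$. Here $Q(\cdot\mid x)$ may be chosen arbitrarily when $Q(x)=0$.
\end{lemma}
\begin{proof}
By the triangle inequality, the contribution of $x$ is at most
$\frac12\sum_y|P(x,y)-Q(x,y)|+\frac12|P(x)-Q(x)|$. Sum over $x$.
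\end{proof}

\section{Hard Digraphs and Tournaments}\label{s:constructions}

\subsection{Digraphs with Decoy Columns}\label{ss:digraphs}

The notation introduced here is used again only in Section~\ref{ss:exist}. Fix $\gamma$ with $10^4\frac{\log\log n}{\log n}\le\gamma\le1$, and put $\alpha=\gamma/3$. Let $N$ be the largest power of $2$ that is at most $n^{1/10}$. Let $\eta$ be the largest power of $1/2$ that is at most $N^{-\alpha/20}$. Let $m$ be the largest multiple of $N^2$ that is at most $n-N-3$. Put $\Lambda=N/\eta$, and define $p$ by $(1-p)^{\eta m}=1/\Lambda$. Then $p\le1/2$, $\Lambda\le N^2$, and
\begin{equation}\label{eq:params}
\alpha\ge\frac1{\log n},\qquad \frac1N\le\eta\le n^{-\gamma/660}\le(\log n)^{-10},\qquad \Lambda^{\eta}=1+O(\eta\log n)\le2.
\end{equation}

\begin{construction}\label{con:digraph}
Let $\F$ be the field with $N$ elements, which we call \emph{labels}, and fix $\F'\subseteq\F$ of size $\eta N$. Split an $m$-element set $B$ into $N^2$ equal classes indexed by $(x,y)\in\F^2$. For $a\in\F$, let $R_a$ be the union of the classes with $ax+y\in\F'$. Thus
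\begin{equation}\label{eq:design}
|R_a|=\eta m,\qquad |R_a\cap R_b|=\eta^2m\quad(a\ne b).
\end{equation}
For a matrix $X\in\zone^{B\times B}$, the digraph $G(X)$ consists of $B$, a vertex $c_a$ for each label $a$, two vertices $h$ and $h'$, and $n-m-N-2\ge1$ sinks. Its edges are as follows.
\begin{itemize}
\item For distinct $w,u\in B$, we have $w\to u$ if and only if $X_{w,u}=1$.
\item Each $c_a$ dominates $R_a\cup\{h,h'\}$.
\item The vertex $h$ dominates every $c_a$, and $h'$ dominates the added sinks.
\end{itemize}
\end{construction}

A column of $X$ \emph{misses} the label $a$ if it is zero on $R_a$. A column that misses no label is a \emph{decoy}.

\begin{lemma}\label{lem:king-iff}
$G(X)$ has a king if and only if some label $a$ is missed by no column $u\notin R_a$.
\end{lemma}
\begin{proof}
The vertex $h$ is at distance $3$ from the added sinks, and the only other vertices that reach $h$ are the $c_a$. So only the $c_a$ can be kings. Within two steps, $c_a$ reaches $R_a$ and all vertices outside $B$. It reaches $u\in B\setminus R_a$ within two steps exactly when column $u$ has a $1$ in $R_a$.
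\end{proof}

Let $\nu$ be the distribution of a column whose entries are independently $1$ with probability $p$. Such a column misses a given label with probability $1/\Lambda$, so it is a decoy with probability at least $1-\eta$. Let $\nu_a$ be $\nu$ conditioned on missing $a$, and let $\nu_*$ be $\nu$ conditioned on being a decoy.

\begin{construction}\label{con:mu}
For $A\subseteq\F$, call an injection $\phi:A\to B$ \emph{admissible} if $\phi(a)\notin R_a$ for all $a\in A$. To sample from $\mu_A$, choose an admissible $\phi$ uniformly. Give column $\phi(a)$ the \emph{tag} $a$, and give all other columns the tag $*$. Then draw the columns independently, using $\nu_t$ for a column with tag $t$. Put
\[
\mno=\mu_{\F},\qquad \myes=\frac1N\sum_{a\in\F}\mu_{\F\setminus\{a\}}.
\]
\end{construction}

\begin{lemma}\label{lem:yesno}
Under $\mno$, the digraph $G(X)$ never has a king. Under $\myes$, it has a king with probability at least $1-2\eta$.
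\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:king-iff}. Under $\mno$, every label $a$ is missed by column $\phi(a)\notin R_a$. Under $\mu_{\F\setminus\{a\}}$, only the columns $\phi(b)$ can miss $a$. By~\eqref{eq:design}, each does so with probability $\Lambda^{\eta-1}\le2\eta/N$.
\end{proof}

\subsection{Tournaments with Three Cyclic Parts}\label{ss:tournaments}

Indices of parts are taken modulo $3$.

\begin{construction}\label{con:cyclic}
The tournament $C_n$ has three parts $A_0,A_1,A_2$, each of size $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$. Every vertex of $A_{i+1}$ dominates every vertex of $A_i$. Inside each part, the in-degree and out-degree of each vertex differ by at most $1$.
\end{construction}

With $k=\lfloor n/3\rfloor$, the out-degrees of $C_n$ lie between $k+\frac{k-2}2$ and $k+1+\frac{k+1}2$, so any two differ by at most $2$. If $n=3k$ with $k$ odd, they are all equal.

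For the randomized lower bound we add noise to this tournament, and use $o(n)$ further vertices to cancel the effect of the noise on the degrees. Put
\[
q=n^{-1/10},\qquad M=\lceil n^{1/5}\rceil,\qquad H=\lceil n^{2/3}\rceil.
\]
Let $k$ be the largest odd integer with $3k\le n-6H-3$. Put $m=3k$ and $\Delta=\frac{m-1}2+(n-m)-H$. Let $B=A_0\cup A_1\cup A_2$ be the vertex set of $C_m$. A \emph{planting} $S$ is a set of at most three vertices of $B$, each with a prescribed \emph{level} in $[3M]$.

\begin{construction}\label{con:noisy}
For a planting $S$, the distribution $P_S$ is defined as follows. Reverse each edge of $C_m$ independently with probability $q$, and let $d_B(v)$ be the resulting out-degree of $v$ within $B$. Let $\xi(v)$ be the prescribed level if $v$ is planted, and an independent uniform element of $[M]$ otherwise. Put $z(v)=\xi(v)-d_B(v)$.

The other $n-m$ vertices consist of three \emph{guards} $g_0,g_1,g_2$ and three sets $X_0,X_1,X_2$, each of size at least $2H$. Their edges depend only on the vector $z$.
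\begin{itemize}
\item The guard $g_i$ dominates exactly $g_{i-1}$, all of $A_{i-1}$, and the first $\Delta+M-k$ vertices of $A_i$. So $d^+(g_i)=\Delta+M+1$.
\item A vertex $v\in A_i$ dominates $X_{i-1}\cup X_{i+1}$. It loses to an initial segment of $X_i$ and dominates the rest of $X_i$. The segment is chosen so that $v$ has exactly $H-\frac{m-1}2-z(v)$ in-neighbors outside $B$, and is empty if this is impossible.
\item The edges within $X_0\cup X_1\cup X_2$ are fixed arbitrarily.
\end{itemize}
The \emph{random planting} chooses $j$ uniformly from $\{M+2,\dots,2M+1\}$. For each $\lambda\in\{j,j+1,j+2\}$, it independently plants a uniform vertex $u_\lambda\in A_{\lambda\bmod3}$ at level $\lambda$. We call $u_{j+2}$ the \emph{top} vertex.
\end{construction}

\begin{lemma}\label{lem:unique}
Draw $S$ as the random planting and then a tournament from $P_S$. With probability $1-O(q)$, the top vertex is the only strong king.
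\end{lemma}
\begin{proof}
Each $d_B(v)$ has mean $(m-1)/2$. By Hoeffding's inequality, all of them are within $H/2$ of this mean, except with probability $e^{-\Omega(n^{1/3})}$. In that case $2\le H-\frac{m-1}2-z(v)\le2H$ for all $v\in B$. Since $v$ loses to one or two guards, the required segment exists, and $d^+(v)=\Delta+\xi(v)$. Also, $u_{j+2}\to u_{j+1}\to u_j$ with probability at least $1-2q$.

Suppose both events occur. Then every vertex other than the top has an in-neighbor of larger out-degree. For an unplanted vertex of $A_i$, take $g_{i+1}$. For $g_i$, take the planted vertex of $A_{i+1}$. The same planted vertex works for each vertex of $X_i$, whose out-degree is at most $k+n-m<\Delta$. For $u_j$ and $u_{j+1}$, take $u_{j+1}$ and $u_{j+2}$. Now apply Lemma~\ref{lem:degree}.
\end{proof}

\section{Lower Bounds}\label{s:lower}

\subsection{Kings in Directed Graphs}\label{ss:exist}

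We use the notation of Section~\ref{ss:digraphs}. We first show that a partly read column remains a plausible threat to any large set of labels. It follows that, for most labels $a$, the algorithm cannot rule out an undiscovered column with tag $a$. A second moment argument then shows that it cannot notice the absence of one random tag.

For a state $s$ of a column, write $\nu(s)$, $\nu_a(s)$ and $\nu_*(s)$ for the probabilities of agreeing with $s$. Put $f_a(s)=\nu_a(s)/\nu(s)$. If $s$ has a $1$ in $R_a$, then $f_a(s)=0$. Otherwise $f_a(s)=(1-p)^{-j}\le\Lambda$, where $j$ is the number of entries of $R_a$ read in $s$.

Call $s$ \emph{suspicious} if a column drawn from $\nu$, conditioned on $s$, is a decoy with probability less than $1/2$. If $s$ is not suspicious, then $\nu(s)/2\le\nu_*(s)\le2\nu(s)$. For such $s$, the ratio $\ell_a(s)=\nu_a(s)/\nu_*(s)$ therefore satisfies
\begin{equation}\label{eq:ell}
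f_a(s)/2\le\ell_a(s)\le2\Lambda.
\end{equation}
For $F\subseteq\F$, call $s$ \emph{$F$-bad} if it is suspicious, or if it leaves at least $\alpha m$ entries unread and $\sum_{a\in F}f_a(s)<|F|/2$.

\begin{lemma}\label{lem:column}
Let $|F|\ge\eta N/2$. Every decision tree on a column drawn from $\nu_*$ visits an $F$-bad state with probability $O(\eta\log n)$.
\end{lemma}
\begin{proof}
Since $\nu_*\le2\nu$, we may draw the column from $\nu$ instead. We may also assume that the tree stops at its first $F$-bad state. Let $s$ be the final state. The conditional probability, given $s$, of not being a decoy has mean at most $\eta$. So $s$ is suspicious with probability at most $2\eta$.

\emph{Freeze} a label $a$ at the first moment when at most $\alpha\eta m/2$ entries of $R_a$ are unread. Let $\hat f_a$ be the value of $f_a$ at that moment, or $f_a(s)$ if $a$ is never frozen. Then $\hat f_a\le K:=2\Lambda^{1-\alpha/2}$. Since $N^{-\alpha/2}\le(2\eta)^{10}$, we have
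\[
K/|F|\le4N^{-\alpha/2}/\eta^2=O(\eta^8).
\]
A query in $R_a$ multiplies $f_a$ by $0$ with probability $p$, and by $1/(1-p)$ otherwise. Hence $\E\hat f_a=1$ and $\E\hat f_a^2\le K$.

For $a\ne b$, let $J$ count the queries in $R_a\cap R_b$ made while neither label is frozen. The product of the two stopped processes with $(1-p)^J$ is a martingale, and $J\le\eta^2m$. Hence $\E[\hat f_a\hat f_b]\le(1-p)^{-\eta^2m}=\Lambda^\eta$. The average of $\hat f_a$ over $F$ thus has mean $1$ and variance at most $K/|F|+\Lambda^\eta-1=O(\eta\log n)$. By Chebyshev's inequality, it is at least $3/4$ except with probability $O(\eta\log n)$.

Suppose that the set $W$ of entries unread in $s$ has size at least $\alpha m$. By~\eqref{eq:design}, the vectors $\mathbf1_{R_a}-\eta\mathbf1_B$ are pairwise orthogonal and have squared norm at most $\eta m$. Bessel's inequality gives
\[
\sum_{a\in\F}\bigl(|W\cap R_a|-\eta|W|\bigr)^2\le\eta m|W|.
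\]
Each frozen label contributes at least $(\eta|W|/2)^2$, so at most $4/(\eta\alpha)$ labels are frozen. Together they contribute $O(\eta^7/\alpha)\le1/4$ to the average of $\hat f_a$ over $F$. So if that average is at least $3/4$, the average of $f_a(s)$ over $F$ is at least $1/2$.
\end{proof}

Fix a deterministic algorithm $\cA$ that makes at most $(1-\gamma)n^2$ queries to $X$. Since $n-m\le2N^2$, it leaves at least $2\alpha m^2$ entries unqueried. Consequently,
\begin{equation}\label{eq:unread}
\text{at least $\alpha m$ columns each have at least $\alpha m$ entries that $\cA$ does not query.}
\end{equation}
We give $\cA$ extra information. Whenever a query makes the state of a column suspicious, that column becomes \emph{exposed}: its entries and its tag are revealed in the same step. For a node $\pi$ of the resulting tree, let $\mu_A(\pi)$ be the probability of reaching $\pi$ under $\mu_A$, and let $s_u$ be the state of column $u$ at $\pi$. Put $m'=(1-\eta)m$, $\theta=\alpha/48$, $\zeta=n^{-1/2}$, and
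\[
L_a(\pi)=\frac1{m'}\sum_{\substack{u\notin R_a\\ u\text{ not exposed}}}\ell_a(s_u).
\]
At the root, $L_a=1$. Our parameters satisfy
\begin{equation}\label{eq:small}
\Lambda N/(\theta m')=O(n^{-7/10}\log n)=o(\zeta).
\end{equation}
Below, $1\pm\zeta$ denotes a factor in $[1-\zeta,1+\zeta]$.

\begin{lemma}\label{lem:ratio}
Let $a\notin A$. If the tag $a$ has not been revealed at $\pi$ and $L_a(\pi)\ge\theta/2$, then
\[
\mu_{A\cup\{a\}}(\pi)=(1\pm\zeta)\,L_a(\pi)\,\mu_A(\pi).
\]
\end{lemma}
\begin{proof}
Both sides vanish unless all revealed labels belong to $A$ and are placed admissibly, so assume this. For $A'\in\{A,A\cup\{a\}\}$ we have $\mu_{A'}(\pi)=w\,Z(A')/I(A')$, where:
\begin{itemize}
\item $I(A')$ is the number of admissible injections on $A'$;
\item $Z(A')$ is the sum of $\prod_b\ell_b(s_{\psi(b)})$ over the admissible injections $\psi$ from the unrevealed labels of $A'$ to the unexposed columns;
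\item $w$ is the product of $\nu_*(s_u)$ over the unexposed columns and of $\nu_t(s_u)$ over the exposed columns, with $t$ the revealed tag. It does not depend on $A'$.
\end{itemize}
When an injection is extended to $a$, at most $N$ columns are already occupied. By~\eqref{eq:ell},
\[
(m'L_a-2\Lambda N)Z(A)\le Z(A\cup\{a\})\le m'L_aZ(A).
\]
Likewise $(m'-N)I(A)\le I(A\cup\{a\})\le m'I(A)$. The claim follows from~\eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:no-low}
Under $\mno$, the expected number of labels $a$ with $L_a<3\theta$ at the leaf is at most $2\eta N$.
\end{lemma}
\begin{proof}
Condition on $\phi$ and on the columns in its image. The other columns are independent samples of $\nu_*$.

Fix $F\subseteq\F$ with $|F|\ge\eta N$, and let $F_u=\{a\in F:u\notin R_a\}$. Since $\sum_u|F\setminus F_u|=\eta m|F|$, at most $2\eta m$ columns have $|F_u|<|F|/2$. Discard these and the image of $\phi$. Let $Y$ be the number of remaining columns $u$ that are ever in an $F_u$-bad state. By Lemmas~\ref{lem:gamble} and~\ref{lem:column}, and by~\eqref{eq:params},
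\[
\Pr[Y\ge\alpha m/4]\le e^{O(\eta m\log n)}2^{-\alpha m/4}\le2^{-\alpha m/8}.
\]
There are at most $2^N$ sets $F$. So with probability at least $1-\eta$, we have $Y<\alpha m/4$ for all of them.

Assume this event and consider any such $F$. By~\eqref{eq:unread}, at least $\alpha m-2\eta m-N-\alpha m/4\ge\alpha m/2$ remaining columns are never $F_u$-bad and end with at least $\alpha m$ unread entries. These columns are unexposed, and by~\eqref{eq:ell} each satisfies $\sum_{a\in F_u}\ell_a(s_u)\ge|F_u|/4\ge|F|/8$. Hence $\sum_{a\in F}L_a\ge\alpha|F|/16=3\theta|F|$ at the leaf. The set $\{a:L_a<3\theta\}$ must therefore have fewer than $\eta N$ elements. The complementary event adds at most $\eta N$ to the expectation.
\end{proof}

Under $\myes$, the algorithm might hope to concentrate its queries on the absent label. The next lemma rules this out.

\begin{lemma}\label{lem:yes-low}
$\displaystyle\frac1N\sum_{a\in\F}\mu_{\F\setminus\{a\}}[L_a<\theta\text{ at the leaf}\,]\le16\eta/\theta$.
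\end{lemma}
\begin{proof}
Let $E_a$ be the event that $L_a<\theta$ at some node. One step changes $L_a$ by at most $2\Lambda/m'\le\theta/2$, so $L_a\ge\theta/2$ at the first such node. The tag $a$ is never revealed under $\mu_{\F\setminus\{a\}}$. Summing Lemma~\ref{lem:ratio} over these first nodes gives
\[
\mu_{\F\setminus\{a\}}[E_a]\le(4/\theta)\,\mno[E_a].
\]
Under $\mno$, condition again on $\phi$ and the columns in its image. Let $L'_a$ be the part of $L_a$ that comes from the other columns. Then $L'_a\le L_a\le L'_a+\theta$ by~\eqref{eq:ell} and~\eqref{eq:small}. Moreover, $L'_a$ is a nonnegative supermartingale. Indeed, a query takes an unexposed state $s$ to its extension $s'$ with probability $\nu_*(s')/\nu_*(s)$, and
\[
\sum_{s'\text{ not suspicious}}\frac{\nu_*(s')}{\nu_*(s)}\,\ell_a(s')\le\frac{\nu_a(s)}{\nu_*(s)}=\ell_a(s).
\]
By Markov's inequality, given $E_a$, the final value of $L'_a$ is below $2\theta$ with probability at least $1/2$. Hence $\mno[E_a]\le2\,\mno[L_a<3\theta\text{ at the leaf}\,]$. Now apply Lemma~\ref{lem:no-low}.
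\end{proof}

\begin{theorem}\label{thm:exist}
Let $n$ be sufficiently large and $10^4\frac{\log\log n}{\log n}\le\gamma\le1$. Every randomized algorithm for $\eking_n$ that makes at most $(1-\gamma)n^2$ queries errs with probability at least $\frac12-n^{-\gamma/2000}$ on some input.
\end{theorem}
\begin{proof}
A query to $G(X)$ costs at most one query to $X$. So it suffices to bound the error of the deterministic algorithm $\cA$ above on $(\mno+\myes)/2$.

At a leaf $\pi$, let $Y_a=1/L_a$ if the tag $a$ is unrevealed and $L_a\ge\theta$, and let $Y_a=0$ otherwise. Applying Lemma~\ref{lem:ratio} once and twice, respectively, gives
\begin{align}
\mno(\pi)Y_a&=(1\pm\zeta)\,\mu_{\F\setminus\{a\}}(\pi)\,\mathbf1[L_a\ge\theta],\label{eq:first}\\
\mno(\pi)Y_aY_b&\le(1+\zeta)^2\mu_{\F\setminus\{a,b\}}(\pi)\qquad(a\ne b).\label{eq:second}
\end{align}
Let $Y=\frac1N\sum_aY_a$, and take expectations under $\mno$. By~\eqref{eq:first} and Lemma~\ref{lem:yes-low}, we have $\E Y\ge(1-\zeta)(1-16\eta/\theta)$. By~\eqref{eq:first}, \eqref{eq:second} and $Y_a\le1/\theta$, we have $\E Y^2\le(1+\zeta)^2+(1+\zeta)/(\theta N)$. Therefore
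\[
\E(Y-1)^2=O\bigl(\zeta+1/(\theta N)+\eta/\theta\bigr)=O(\eta\log n).
\]
Equation~\eqref{eq:first} also gives $\myes(\pi)\ge\mno(\pi)Y/(1+\zeta)$. So the distance between the two distributions on leaves is at most
\[
\E\max\{0,\,1-Y/(1+\zeta)\}\le\zeta+\E|Y-1|=O\bigl(\sqrt{\eta\log n}\bigr).
\]
By Lemma~\ref{lem:yesno} and~\eqref{eq:params}, the error of $\cA$ is at least
$\frac12-O(\sqrt{\eta\log n})\ge\frac12-\eta^{1/3}\ge\frac12-n^{-\gamma/2000}$.
\end{proof}

At the smallest permitted $\gamma$, the error bound is $\frac12-(\log n)^{-5}$. Since $n^2$ queries always suffice, Theorem~\ref{thm:main1} follows.

\subsection{Strong Kings in Tournaments}\label{ss:strong}

We begin with the deterministic bound, which shows the role of the three parts in its simplest form.

\begin{theorem}\label{thm:det-lower}
For all sufficiently large $n$, $\sD(\sking_n)\ge\binom n2-52n$.
\end{theorem}
\begin{proof}
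Suppose that an algorithm always leaves more than $52n$ edges unqueried. Let $d$ be the maximum out-degree of $C_n$. The adversary answers according to a current tournament, initially $C_n$, and only ever reverses unqueried edges.

A vertex is \emph{available} if no edge at it has been reversed and at least $8$ of its incoming edges are unqueried. To \emph{raise} an available vertex $v$ to level $\lambda\in[4]$, reverse unqueried incoming edges of $v$ until $d^+(v)=d+\lambda$, avoiding edges from previously raised vertices. This takes at most $6$ reversals, so it is possible when at most two vertices have been raised before. A query makes at most one vertex unavailable, a raise makes at most $7$ unavailable, and no vertex becomes available again. Initially all vertices are available. The adversary makes three raises.
\begin{enumerate}
\item As soon as some part $A_i$ has at most $20$ available vertices, it raises one of them to level $2$. If the algorithm halts first, it does this in an arbitrary part $A_i$. Afterwards every part has at least $13$ available vertices.
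\item As soon as one of the other two parts has at most $10$ available vertices, it raises one of them. If the algorithm halts first, it uses either of these two parts. The level is $3$ if the part is $A_{i+1}$, and $1$ if it is $A_{i-1}$.
\item After the algorithm halts, it raises an available vertex of the third part, different from the output, to level $4$.
\end{enumerate}
The last step is possible because the third part has at least two available vertices. If the second raise was triggered by halting, it has at least $10-7$. Otherwise the first two parts together have at most $30$ available vertices. If the third had at most one, then at most $31+14$ vertices would be available or incident to a reversed edge. All other vertices have at most $7$ unqueried incoming edges, so at most $45n+7n$ edges would be unqueried, contrary to assumption.

In the final tournament, each raised vertex has the out-degree to which it was raised, and all other vertices have out-degree at most $d$. The raised vertex of each part $A_j$ still dominates $A_{j-1}$. For some $j$, the levels increase along $A_j,A_{j+1},A_{j+2}$, ending in $4$. So every vertex except the last one raised has an in-neighbor of larger out-degree. By Lemma~\ref{lem:degree}, the output is wrong.
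\end{proof}

For the randomized bound we use Construction~\ref{con:noisy} and its notation. Fix a deterministic algorithm $\cA$ and give it the vector $z$ for free, so that it only needs to query edges within $B$. Its \emph{transcript} consists of $z$ followed by the answers to its queries. Put $D=\lceil n^{9/10}\rceil$. A vertex of $B$ becomes \emph{open} when only $D$ of its edges within $B$ remain unqueried. The next lemma says that the level of a vertex is invisible until then.

\begin{lemma}\label{lem:hide}
Let the planting $S'$ be obtained from $S$ by planting one more vertex $u$. Stop the transcript when $u$ becomes open or $\cA$ halts. The distributions of the stopped transcript under $P_S$ and $P_{S'}$ are at distance at most $\tau$, where $\tau=O(n^{-1/10}\log n)$.
\end{lemma}
\begin{proof}
By convexity, it suffices to compare two fixed values of $\xi(u)$ in $[3M]$. Let $\cI$ consist of the edges within $B\setminus\{u\}$ and the values $z(w)$ for $w\ne u$. The distribution of $\cI$ does not depend on $\xi(u)$.

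Given the edges within $B\setminus\{u\}$, each $z(w)$ is a function of $\xi(w)$ and the edge $\{u,w\}$. So the edges at $u$ are independent given $\cI$. Call $\{u,w\}$ \emph{free} if $w$ is unplanted and both orientations of the edge correspond, given $\cI$, to values $\xi(w)\in[M]$. These two values are equally likely a priori, so a free edge is still reversed with probability $q$. An edge that is not free is determined by $\cI$, and its endpoint $w$ is planted or has $\xi(w)\in\{1,M\}$. The expected number of such edges is at most $2m/M+2$. Their number therefore exceeds $D/2$ with probability $O(n^{-1/10})$. Fix $\cI$ for which it does not.

Let $Y$ be the number of free edges directed out of $u$. Learning $z(u)$ is equivalent to learning $t=Y-\xi(u)$. For each integer $t$, the stopped algorithm is a decision tree on the free edges that leaves at least $D/2$ of them unread. For a leaf $s$ of this tree, let $\Pr[s]$ be the probability that the free edges agree with $s$. Let $y_s$ be the number of outgoing free edges seen in $s$, and let $Y_s$ be the number among the unread free edges. The pair $(t,s)$ determines the stopped transcript, and it has probability
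\[
\Pr[s]\cdot\Pr[Y_s=t+\xi(u)-y_s].
\]
The variance of $Y_s$ is at least $q(1-q)D/2$, and $\sum_s\Pr[s]=1$ for each $t$. So by Lemma~\ref{lem:smooth}, changing $\xi(u)$ changes these probabilities by a total of $O(M/(qD))=O(n^{-3/5})$ for each $t$. By Hoeffding's inequality, for either value of $\xi(u)$ we have $|t-\E Y|\le\sqrt n\log n+3M$ except with probability $o(1/n)$. Summing over these $O(\sqrt n\log n)$ values of $t$ proves the lemma.
\end{proof}

Lemma~\ref{lem:hide} reduces the problem to the following \emph{inspection game}. A planting $S^*$ of three vertices is hidden. A player adaptively inspects vertices of $B$. Each inspection reveals whether the vertex is planted and, if so, its level.

\begin{lemma}\label{lem:simulate}
There is a randomized player that generates a transcript of $\cA$ and inspects only the vertices that become open in it. For every $S^*$, the generated transcript is at distance at most $42\tau$ from the transcript under $P_{S^*}$.
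\end{lemma}
\begin{proof}
The player maintains the planting $S\subseteq S^*$ found so far, and inspects each vertex as soon as it becomes open. It draws $z$ according to $P_\emptyset$. It draws each answer according to $P_S$ conditioned on the transcript so far, or arbitrarily if that transcript has probability zero under $P_S$.

Call the stretch of a transcript during which the open planted vertices are exactly those of $S$ \emph{phase $S$}. Phase $\emptyset$ includes the choice of $z$. In phase $S^*$ the simulation is exact. For $S\subsetneq S^*$, stop the transcript when a vertex of $S^*\setminus S$ first becomes open. By at most three applications of Lemma~\ref{lem:hide}, the distributions of this stopped transcript under $P_S$ and $P_{S^*}$ are at distance at most $3\tau$. The stopped transcript determines whether phase $S$ occurs, the prefix that precedes it, and the phase itself.

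Now couple the simulated and true transcripts phase by phase, optimally as long as they agree. By Lemma~\ref{lem:conditional}, the first disagreement occurs in phase $S$ with probability at most $6\tau$. There are seven choices of $S$.
\end{proof}

\begin{lemma}\label{lem:game}
Let $0<r\le2/3$, and let $S^*$ be the random planting. A player that always leaves at least $rm$ vertices uninspected fails to inspect the top vertex with probability at least $(1-\frac4M)\frac{39}{32}r^3$.
\end{lemma}
\begin{proof}
We may assume that the player is deterministic. Modify it so that it skips inspections in a part whose planted vertex has been found, and continues until all three are found. Put $b=3r$. The original player fails whenever fewer than $bk$ vertices are uninspected just after the modified player finds the top vertex.

Let $N_i$ be the number of inspections that the modified player makes in $A_i$. For fixed $j$, the triple $(N_0,N_1,N_2)\in[k]^3$ determines the run, and hence the three planted vertices. The triple is therefore uniform on $[k]^3$ and independent of $j$. Put $V_i=1-N_i/k$.

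Condition on the triple. The part in which the first find occurs does not depend on $j$. Condition also on the level $\lambda$ seen there. This determines the run up to the second find, after which only one part remains. So it determines the order of the three finds and the number of uninspected vertices at each. Except with probability at most $4/M$, all of $\lambda-2,\lambda-1,\lambda$ lie in the range of $j$. In that case $j$ is uniform on these three values, and the top vertex is the first, second or third find with probability $1/3$ each.

After the third find, $(V_0+V_1+V_2)k$ vertices are uninspected. After the second, at most $(V_i+V_{i'}+1)k$ are, for some $i\ne i'$. With $y=\max\{b-1,0\}$, the failure probability is thus at least
\[
\Bigl(1-\frac4M\Bigr)\cdot\frac13\Bigl(\Pr[V_0+V_1+V_2<b]+\Pr[V_i+V_{i'}<y\text{ for all }i\ne i']\Bigr).
\]
Replacing the $V_i$ by independent uniform variables on $[0,1]$ can only decrease both probabilities. Since $b\le2$, the first then equals $b^3/6-y^3/2$. The second equals $3\int_0^y\min\{x,y-x\}^2dx=y^3/4$, by integrating over the largest coordinate. As $y\le b/2$, their sum is at least $b^3/6-b^3/32=13b^3/96$. Finally, $\frac13\cdot\frac{13}{96}(3r)^3=\frac{39}{32}r^3$.
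\end{proof}

\begin{theorem}\label{thm:rand-lower}
For all sufficiently large $n$ and $n^{-1/20}\le\eps\le1/3$, $\sR_\eps(\sking_n)\ge(1-\eps^{2/3})\binom n2$.
\end{theorem}
\begin{proof}
Suppose not. Then some deterministic algorithm $\cA$ always leaves at least $\eps^{2/3}\binom n2$ edges unqueried and has error at most $\eps$ on the distribution of Lemma~\ref{lem:unique}. Run the player of Lemma~\ref{lem:simulate}, and at the end also inspect the output of $\cA$ if it lies in $B$. By Lemmas~\ref{lem:unique} and~\ref{lem:simulate}, this player fails to inspect the top vertex with probability at most
\[
\eps+O(q)+42\tau=(1+o(1))\eps.
\]
At most $(n-m)n+Dm=O(n^{19/10})$ unqueried edges have an endpoint that is open or outside $B$. Since $\eps^{2/3}\ge n^{-1/30}$, at least $(1-o(1))\eps^{2/3}\binom n2$ edges join two vertices of $B$ that never become open. There are thus at least $(1-o(1))\eps^{1/3}n$ such vertices. So Lemma~\ref{lem:game} applies with $r=\min\{0.99\eps^{1/3},2/3\}$, and
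\[
\tfrac{39}{32}r^3\ge\min\{1.18\,\eps,\tfrac{13}{36}\}\ge\tfrac{13}{12}\eps.
\]
The player therefore fails with probability at least $(\frac{13}{12}-o(1))\eps$, a contradiction.
\end{proof}

\section{Upper Bounds}\label{s:upper}

\begin{theorem}\label{thm:det-upper}
For all sufficiently large $n$, $\sD(\sking_n)\le\binom n2-(n-5)/4$.
\end{theorem}
\begin{proof}
Fix a matching of $\lfloor n/2\rfloor$ edges and query all other edges. Let $w$ be the largest number of wins seen at a vertex, and let $W$ be the set of vertices attaining it. No out-degree exceeds $w+1$, so a vertex with $w+1$ wins is a strong king. If a matching edge lies within $W$, query it and output its winner.

Otherwise $|W|\le(n+1)/2$, and all edges within $W$ are known. Choose $v\in W$ with at most $(|W|-1)/2$ in-neighbors in $W$. Query the matching edges at $v$ and at these in-neighbors, which takes at most $(n+3)/4$ queries. If one of these vertices reaches $w+1$ wins, output it. If not, then $d^+(v)=w$ and every in-neighbor of $v$ has out-degree at most $w$, so output $v$. At least $(n-1)/2-(n+3)/4=(n-5)/4$ edges remain unqueried.
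\end{proof}

\begin{theorem}\label{thm:rand-upper}
For all sufficiently large $n$ and $n^{-1/20}\le\eps\le1/3$, $\sR_\eps(\sking_n)\le(1-\eps^{2/3}/40)\binom n2$.
\end{theorem}
\begin{proof}
Order the vertices by out-degree, breaking ties by name, and call a vertex \emph{better} if it is higher in this order. To \emph{scan} a vertex is to query all of its remaining edges. Put $r=0.99\eps^{1/3}\le0.7$, $\rho=rn$ and $t=\lceil n^{2/3}\rceil=o(\rho)$. The algorithm is as follows.
\begin{enumerate}
\item Put each vertex in a set $R$ independently with probability $r$. Scan all vertices outside $R$, and let $v_1$ be the best of them. Put $X=\Gamma^-(v_1)\cap R$ and $Y=\Gamma^+(v_1)\cap R$.
\item Without further queries, compute $e(u,v)=\frac r{1-r}\,|(\Gamma^+(u)\cap\Gamma^+(v))\setminus R|$ for all $u,v$. Put
\[
Z=\{x\in X: e(x,x)\ge\rho/2-6t\text{ and }e(x,v_1)<\rho/6\}.
\]
\item Scan the vertices of $X$ one at a time, those of $Z$ first, until a vertex $v_2$ better than $v_1$ appears. If none appears, output $v_1$.
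\item Scan all in-neighbors of $v_2$, and output the best scanned vertex.
\end{enumerate}
The algorithm aborts with an arbitrary output if $R$ contains every vertex, or if it is about to exceed $(1-\eps^{2/3}/40)\binom n2$ queries.

First suppose that it does not abort. If it outputs $v_1$ or $v_2$, then all in-neighbors of the output have been scanned and none is better. The output is then a strong king by Lemma~\ref{lem:degree}. So a wrong output $v_3$ is better than $v_2$, and some vertex $v_4$ is better still. In that case three vertices are better than $v_1$, which means that the three best vertices all lie in $R$. This has probability $r^3\le0.98\eps$.

It remains to show that aborting has probability $o(\eps)$. With probability $1-e^{-\Omega(n^{1/3})}$, both of the following hold, the first by Hoeffding's inequality and a union bound.
\begin{itemize}
\item We have $\bigl||Q\cap R|-r|Q|\bigr|\le t$ when $Q$ is the whole vertex set, and when $Q=\Gamma^+(u)\cap\Gamma^+(v)$ for any $u,v$, equal or not.
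\item One of the $t$ best vertices lies outside $R$.
\end{itemize}
Assume both. Then $e(u,v)$ is within $t/(1-r)\le4t$ of $|\Gamma^+(u)\cap\Gamma^+(v)\cap R|$. At least $n-t+1$ vertices have out-degree at most $d^+(v_1)$, and averaging within them gives $d^+(v_1)\ge(n-t)/2$. So every $u$ that is equal to or better than $v_1$ satisfies
\begin{equation}\label{eq:good}
|\Gamma^+(u)\cap R|\ge\rho/2-2t\qquad\text{and}\qquad e(u,u)\ge\rho/2-6t.
\end{equation}
In particular, $|Y|\ge\rho/2-2t$ and $|X|\le\rho/2+3t$.

A vertex of $Z$ has at least $\rho/2-10t$ out-neighbors in $R$, of which at most $\rho/6+4t$ lie in $Y$. It therefore has at most $\rho/6+17t$ in-neighbors in $X$. Averaging in-degrees within $Z$ gives $|Z|\le\rho/3+35t$.

We claim that at least $\rho/6-45t$ vertices are never scanned.
\begin{itemize}
\item If $v_2$ does not exist, no vertex of $Y$ is scanned.
\item If $v_2\in Z$, no out-neighbor of $v_2$ in $R\setminus Z$ is scanned. There are at least $\rho/2-10t-|Z|\ge\rho/6-45t$ of them.
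\item If $v_2\notin Z$, then $e(v_2,v_1)\ge\rho/6$ by~\eqref{eq:good}. So $v_2$ has at least $\rho/6-4t$ out-neighbors in $Y$, and none of them is scanned.
\end{itemize}
No edge between two unscanned vertices is queried. The number of such edges is at least $(1-o(1))\frac{0.99^2}{36}\eps^{2/3}\binom n2\ge\frac1{40}\eps^{2/3}\binom n2$, so the algorithm does not abort.
\end{proof}

Theorems~\ref{thm:det-lower}, \ref{thm:rand-lower}, \ref{thm:det-upper} and~\ref{thm:rand-upper} together prove Theorem~\ref{thm:main2}.

\section{Conclusion}\label{s:conclusion}

The two $\Theta(n^2)$ problems of~\cite{IM25} respond differently to randomness. For king existence, no fixed error probability below $1/2$ saves a constant fraction of the queries. For strong kings, error $\eps\in[n^{-1/20},1/3]$ saves a $\Theta(\eps^{2/3})$ fraction, while a deterministic algorithm saves only $\Theta(n)$ queries. We have not determined the constant in front of $\eps^{2/3}$, or the savings for $0<\eps<n^{-1/20}$. We also do not know whether a bounded-error algorithm for king existence can skip $n^2/\mathrm{polylog}(n)$ entries, which Theorem~\ref{thm:main1} does not exclude.

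\end{document}
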